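# A Grid-Free Regret Analysis of Bayesian Optimization for Tensor Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) was recently extended to tensor-valued responses by Huang et al. (2026), whose main theorem is a high-probability regret bound for an upper confidence bound (UCB) method called TOBO. However, their proof passes through a sequence of grids, union bounds, concentration of Gaussian norms, and a chaining estimate for the derivative process. We prove the same bound, for the same algorithm and exploration weights, with none of these. Specifically, we average the objective over a shrunken copy of the domain around its maximizer. The probabilistic part of the proof then consists of two moments of a one-dimensional normal variable and one use of Markov's inequality. Furthermore, we show that the companion bound for the combinatorial method TOCBBO is false as stated, and that our argument proves it when the input and the super-arm are selected jointly.

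## 1 Introduction

Bayesian optimization (BO) searches for the maximum of a costly function by querying it where a Gaussian process (GP) surrogate looks most promising. Huang et al. (2026) carried this approach to responses that form a tensor. Their method, TOBO, maximizes an upper confidence bound (UCB) for a linear functional of the tensor. Their main result, Theorem 1, bounds its cumulative regret in terms of the maximum information gain.

The difficulty in such a bound is that the maximizer $\boldsymbol x^\star$ depends on the sample path. The posterior error is Gaussian at each fixed input, but need not be Gaussian at $\boldsymbol x^\star$. The standard remedy, due to Srinivas et al. (2010), rounds $\boldsymbol x^\star$ to a grid and takes a union bound over the grid. However, controlling the rounding error requires a tail bound for the supremum of the derivative process. One uniform estimate is thus traded for another, which is either assumed or derived by chaining. For tensor outputs, Huang et al. also use a concentration inequality for the norm of a Gaussian vector.

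We average instead of rounding. An average over a small copy of the domain around $\boldsymbol x^\star$ is controlled by an integral over the whole domain, in which $\boldsymbol x^\star$ no longer appears. By Fubini's theorem, it is then enough to study one fixed input at a time. The paper makes three contributions:

- We give a short, self-contained proof of the TOBO regret bound (Appendices A and B). It never estimates the supremum of a derivative and needs only continuously differentiable sample paths.
- We give a two-arm example in which the combinatorial method TOCBBO has linear regret with positive probability. This disproves Theorem 2 of Huang et al. as stated.
- We show that the same short proof gives the bound of their Theorem 2, without its last term, when the input and the super-arm are chosen jointly.

Notably, the deterministic lemma behind the proof is a form of Morrey's inequality, and the final summation is that of Srinivas et al. (2010). Both are classical, and both are proved here in a few lines. Our contribution is to apply the former to the amount by which the confidence bound fails, which replaces the whole discretization argument.

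## 2 Related works

**Bayesian regret of GP-UCB:** The closest earlier result is Theorem 2 of Srinivas et al. (2010), whose proof Huang et al. (2026) adapt. It assumes a tail bound for the supremum of each partial derivative, justified through Ghosal and Roy (2006). Russo and Van Roy (2014) bound the expected positive part of a confidence violation, an idea that we borrow. Takeno et al. (2023) apply it to GP-UCB on continuous domains, with a grid and the same derivative assumption. Contal and Vayatis (2016) replace derivatives by generic chaining. Mandl and Kekkonen (2026) apply Markov's inequality to the accumulated cost of failed confidence events, as we do, but within a discretized analysis. Wang (2026) proves asymptotic optimism under estimated hyperparameters by averaging observations near the optimum. Iwazaki (2025) and Zheng (2026) obtain sharper rates for particular kernels through additional localization arguments.

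**Multi-output Bayesian optimization:** Chowdhury and Gopalan (2021) use the operator norm of the posterior covariance as an exploration bonus, and Wang and Jones (2026) treat general measurement operators. Both work with a fixed function in a reproducing kernel Hilbert space, rather than with a sample path.

**Averaging inequalities:** Our proof of Lemma 1 follows the textbook proof of Morrey's inequality (Brezis, 2011, Theorem 9.12). Controlling a random path through an integral inequality and Fubini's theorem is familiar from Garsia et al. (1970). Shrinking a convex domain toward the optimum appears in the analysis of universal portfolios by Blum and Kalai (1999). We are not aware of an earlier use of Morrey's inequality to establish optimism of GP-UCB.

Table 1 lists the tools on which the closest proofs rely.

**Table 1:** Tools used in Bayesian regret proofs on continuous domains.

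| Literature | Output | Grids or nets | Supremum of derivatives | Chaining | Concentration of norms |
|---|---|---|---|---|---|
| Srinivas et al. (2010); Takeno et al. (2023) | scalar | √ | √ (tail bound assumed) | × | × |
| Contal and Vayatis (2016) | scalar | √ | × | √ | × |
| Huang et al. (2026) | tensor | √ | √ | √ | √ |
| **This paper** | tensor | × | × | × | × |

## 3 Tensor-output Bayesian optimization

This section recalls the setting of Huang et al. (2026) and states their main theorem. The domain $\mathcal X\subseteq[0,r]^d$ is compact and convex. The response $\mathbf f(\boldsymbol x)$ is a $t_1\times\cdots\times t_m$ tensor, which we identify with a vector in $\mathbb R^T$, where $T=\prod_l t_l$. Given a linear functional $L_f$, the objective is $h=L_f\mathbf f$, with maximizer $\boldsymbol x^\star$.

A query $\boldsymbol x_n$ returns $\mathbf y_n=\mathbf f(\boldsymbol x_n)+\boldsymbol\varepsilon_n$. The noise vectors are i.i.d. $\mathcal N(0,\tau^2\mathbf I_T)$ and independent of $\mathbf f$. We write $\mathcal D_n$ for the data from the first $n$ rounds, and $z_+=\max\{z,0\}$.

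### 3.1 Tensor-output Gaussian process

The prior is a tensor-output Gaussian process (TOGP) with constant mean $\boldsymbol\mu$ and covariance $\sigma^2\mathbf K\not\equiv0$, where

$$
\mathbf K(\boldsymbol x,\boldsymbol x')=\sum_{l=1}^m\sum_{j=1}^{t_l}\mathrm{vec}(\mathbf A_l)\,\mathrm{vec}(\mathbf A_l)^\top k_{lj}(\boldsymbol x,\boldsymbol x').\tag{1}
$$

Here the $\mathbf A_l$ are tensors and the $k_{lj}$ are scalar positive semidefinite kernels. The separable kernel is the case of a single nonzero term.

Let $\eta=\tau^2/\sigma^2$. Let $\mathbf K_n$ be the block Gram matrix of $\boldsymbol x_1,\ldots,\boldsymbol x_n$, and let $\mathbf K_n(\boldsymbol x)$ be the block column with entries $\mathbf K(\boldsymbol x_i,\boldsymbol x)$. Given $\mathcal D_n$, the vector $\mathbf f(\boldsymbol x)$ is Gaussian, with a mean that we denote by $\hat{\boldsymbol\mu}_n(\boldsymbol x)$ and covariance

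$$
\hat{\mathbf K}_n(\boldsymbol x,\boldsymbol x)=\sigma^2\left[\mathbf K(\boldsymbol x,\boldsymbol x)-\mathbf K_n(\boldsymbol x)^\top(\mathbf K_n+\eta\mathbf I)^{-1}\mathbf K_n(\boldsymbol x)\right].\tag{2}
$$

### 3.2 Upper confidence bound acquisition strategy

Put $\hat h_n=L_f\hat{\boldsymbol\mu}_{n-1}$ and $s_n(\boldsymbol x)=\Vert\hat{\mathbf K}_{n-1}(\boldsymbol x,\boldsymbol x)\Vert^{1/2}$, where the norm is the operator norm. In round $n$, TOBO queries

$$
\boldsymbol x_n\in\arg\max_{\boldsymbol x\in\mathcal X}\ \hat h_n(\boldsymbol x)+\beta_ns_n(\boldsymbol x),\tag{3}
$$

with ties broken measurably. The weight is

$$
\beta_n=\sqrt{C_n}+2d\log\frac{rdn^2\big(b\sqrt{\log(da/\delta)}+C_\nabla\big)}{\delta}.\tag{4}
$$

Here $C_n$ is the supremum over $\mathcal X$ of the trace of the current posterior covariance divided by its largest eigenvalue, with $0/0=1$. Likewise, $C_\nabla^2$ is the supremum of the trace of the posterior covariance of $\partial_j\mathbf f(\boldsymbol x)$.

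**Definition 1.** The regret of round $n$ is $r_n=h(\boldsymbol x^\star)-h(\boldsymbol x_n)$, and $R_N=\sum_{n\le N}r_n$. The maximum information gain is $\gamma_N=\max_{\boldsymbol x_1,\ldots,\boldsymbol x_N}\frac12\log\det(\mathbf I+\eta^{-1}\mathbf K_N)$.

**Assumption 1.** The function $\mathbf f$ is drawn from the TOGP prior used by the algorithm, and its sample paths are continuously differentiable.

**Assumption 2.** The functional $L_f$ is $L$-Lipschitz on the values of $\mathbf f$, where $L>0$.

These are the conditions of the original analysis. In particular, Huang et al. need differentiability to define $C_\nabla$, and the proof of their Lemma 1 further assumes that the derivatives are Lipschitz.

A continuous Gaussian process has continuous variance, so the constants

$$
S^2=\sup_{\boldsymbol x}\Vert\sigma^2\mathbf K(\boldsymbol x,\boldsymbol x)\Vert,\qquad\kappa^2=\max_j\sup_{\boldsymbol x}\mathbb E\Vert\partial_j\mathbf f(\boldsymbol x)\Vert^2
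$$

are finite. Conditioning decreases Gaussian covariances, and $\mathbf K(\boldsymbol x,\boldsymbol x)$ has rank at most $m$. Hence

$$
s_n\le S,\qquad1\le C_n\le m,\qquad0\le C_\nabla\le\kappa.\tag{5}
$$

Let $\nu$ be the uniform probability measure on $\mathcal X$, taken within its affine hull, and write $\Vert\phi\Vert_{2d}=(\int|\phi|^{2d}\,d\nu)^{1/(2d)}$.

**Lemma 1.** *Let $g$ be continuously differentiable. Suppose that $g\le u+v$ on $\mathcal X$, where $u$ is a number and $v\ge0$ is a measurable function. Then, for every $q\in(0,1]$,*

$$
\max_{\mathcal X}g\le u+q^{-1}\Vert v\Vert_{2d}+2rq\sum_{j=1}^d\Vert\partial_jg\Vert_{2d}.
$$

Appendix A proves this deterministic fact. We will take $u$ to be the largest value of the UCB and $v$ to be the amount by which the confidence interval fails.

**Theorem 1** (Huang et al., 2026, Theorem 1). *Let Assumptions 1–2 hold, and let $a\ge1/d$, $b>0$ and $\delta\in(0,1)$. There is a constant $C_1>0$ such that, with probability at least $1-\delta$, TOBO with the weights (4) satisfies*

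$$
R_N\le L\left(\sqrt{C_1N\gamma_N}\,\beta_N+\frac{\pi^2}{6}\right)\tag{6}
$$

*simultaneously for all $N$ with $\beta_N\ge1$. If $a\ge e$ and $b\ge1/(rd)$, this includes every $N\ge1$, and $C_1$ can be chosen independently of $a$, $b$ and $\delta$.*

Appendix B contains the proof and an explicit value of $C_1$.

**Remark 1.** In Huang et al., $a$ and $b$ are unspecified constants in a tail bound $a\exp(-t^2/b^2)$. Such a bound remains valid when they are enlarged, so one may always take $a\ge e$ and $b\ge1/(rd)$. Theorem 1 therefore gives their statement for every $N$ and $\delta$, although the tail bound itself is never used. For smaller constants, (4) can be negative in early rounds. The condition $\beta_N\ge1$ then holds as soon as the grid size $rdN^2(b\sqrt{\log(da/\delta)}+C_\nabla)$ in their proof is at least one.

## 4 Tensor-output combinatorial bandit Bayesian optimization

We next turn to the setting in which the learner also selects a super-arm $\boldsymbol\lambda$ from the family $\Lambda$ of $k$-element subsets of the $T$ entries. If $\mathbf e(\boldsymbol\lambda)$ is the corresponding selection matrix, the objective is $h(\boldsymbol x,\boldsymbol\lambda)=H_f\mathbf e(\boldsymbol\lambda)\mathbf f(\boldsymbol x)$, where $H_f$ is linear with Lipschitz constant $H>0$. Regret is measured against the best pair $(\boldsymbol x^\star,\boldsymbol\lambda^\star)$. This section is not needed for Theorem 1.

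### 4.1 Partially observed tensor-output Gaussian process

Round $n$ reveals only $\mathbf e(\boldsymbol\lambda_n)\mathbf f(\boldsymbol x_n)$, with $\mathcal N(0,\tau^2\mathbf I_k)$ noise. Given $\mathcal D_{n-1}$, let $\hat h_n(\boldsymbol x,\boldsymbol\lambda)$ be the posterior mean of $h(\boldsymbol x,\boldsymbol\lambda)$. Let $s_n(\boldsymbol x,\boldsymbol\lambda)^2$ be the operator norm of the posterior covariance of $\mathbf e(\boldsymbol\lambda)\mathbf f(\boldsymbol x)$. The information gain of the first $N$ rounds is

$$
\Gamma_N=\tfrac12\log\det\big(\mathbf I+\eta^{-1}\mathbf E_N\mathbf K_N\mathbf E_N^\top\big),\qquad\mathbf E_N=\mathrm{diag}\big(\mathbf e(\boldsymbol\lambda_1),\ldots,\mathbf e(\boldsymbol\lambda_N)\big).
$$

In this section, $\gamma_N$ and $\tilde\gamma_N$ denote the maxima of $\Gamma_N$ over the inputs and over the super-arms, respectively.

### 4.2 Two-step and joint acquisition strategies

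Let $\boldsymbol\lambda^\star_{n-1}$ be the incumbent, that is, the super-arm of the best pair played so far. TOCBBO selects

$$
\boldsymbol x_n\in\arg\max_{\boldsymbol x}\,(\hat h_n+\tilde\beta_ns_n)(\boldsymbol x,\boldsymbol\lambda_{n-1}^\star),\qquad
\boldsymbol\lambda_n\in\arg\max_{\boldsymbol\lambda}\,(\hat h_n+\tilde\rho_ns_n)(\boldsymbol x_n,\boldsymbol\lambda).\tag{7}
$$

The weight $\tilde\beta_n$ is (4), with $C_n$ and $C_\nabla$ computed from the partially observed posterior, so (5) still holds. The other weight is $\tilde\rho_n=\sqrt{2\log(NT\pi_n/\delta)}$, where $\sum_n1/\pi_n=1$. Theorem 2 of Huang et al. asserts that, with probability at least $1-\delta$,

$$
R_N\le H\left(\sqrt{C_3N\gamma_N}\,\tilde\beta_N+\frac{\pi^2}6+\sqrt{C_4TN\tilde\gamma_N}\,\tilde\rho_N\right).\tag{8}
$$

Its proof treats $\boldsymbol x_n$ as a maximizer of the UCB of the optimal super-arm, whereas (7) uses the incumbent. The next result shows that this gap cannot be closed under the stated assumptions.

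**Proposition 1.** *There are an instance satisfying Assumption 1, with $d=1$, $T=2$ and $k=1$, and a number $p_0>0$ such that rule (7), with any positive weights and any first pair, has*

$$
\Pr(R_N\ge N-1\text{ for all }N)\ge p_0.
$$

*In this instance $\gamma_N,\tilde\gamma_N\le\log(1+N)$. Consequently, for $\pi_n=\pi^2n^2/6$ and every sufficiently small $\delta$, the assertion (8) fails for large $N$, whatever the constants $C_3$ and $C_4$.*

The instance, which has linear base kernels, is constructed in Appendix C. The bound is restored by maximizing over both variables at once:

$$
(\boldsymbol x_n,\boldsymbol\lambda_n)\in\arg\max_{\boldsymbol x,\boldsymbol\lambda}\,(\hat h_n+\tilde\beta_ns_n)(\boldsymbol x,\boldsymbol\lambda).\tag{9}
$$

**Theorem 2.** *Let Assumption 1 hold. There are constants $b_0,C_3>0$ such that, for all $a\ge e$, $b\ge b_0$ and $\delta\in(0,1)$, rule (9) satisfies*

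$$
\Pr\left(R_N\le H\Big(\sqrt{C_3N\gamma_N}\,\tilde\beta_N+\frac{\pi^2}6\Big)\text{ for all }N\ge1\right)\ge1-\delta.
$$

Appendix D obtains this from the proof of Theorem 1.

## 5 Conclusion and discussion

The regret bound for TOBO follows from an averaging inequality, two one-dimensional Gaussian moments, Markov's inequality and the usual determinant identity. The same argument handles partially observed tensors under joint maximization, which, however, requires the combinatorial search that the two-step rule was designed to avoid. It would be useful to find a cheaper rule with the same guarantee. Our counterexample also leaves open how the two-step rule behaves when all base kernels are Matérn or Gaussian.

## References

A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35:193–205, 1999.

H. Brezis. *Functional Analysis, Sobolev Spaces and Partial Differential Equations*. Springer, 2011.

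S. R. Chowdhury and A. Gopalan. No-regret algorithms for multi-task Bayesian optimization. In *AISTATS*, 2021.

E. Contal and N. Vayatis. Stochastic process bandits: Upper confidence bounds algorithms via generic chaining. arXiv:1602.04976, 2016.

A. M. Garsia, E. Rodemich, and H. Rumsey. A real variable lemma and the continuity of paths of some Gaussian processes. *Indiana University Mathematics Journal*, 20:565–578, 1970.

S. Ghosal and A. Roy. Posterior consistency of Gaussian process prior for nonparametric binary regression. *Annals of Statistics*, 34:2413–2429, 2006.

J. Huang, H. Xu, J. Guo, M. Jiang, and C. Zhang. Combinatorial bandit Bayesian optimization for tensor outputs. arXiv:2602.00640, 2026.

S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. arXiv:2506.01393, 2025.

M. Mandl and H. Kekkonen. Sharper regret bounds for time-varying Gaussian process bandits with constant exploration. arXiv:2608.18863, 2026.

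D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39:1221–1243, 2014.

N. Srinivas, A. Krause, S. M. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010. arXiv:0912.3995.

S. Takeno, Y. Inatsu, and M. Karasuyama. Randomized Gaussian process upper confidence bound with tighter Bayesian regret bounds. In *ICML*, 2023.

H. Wang. Convergence rates of GP-UCB with estimated covariance parameters. arXiv:2612.01049, 2026.

W. Wang and C. N. Jones. Bayesian optimization with structured measurements: A vector-valued RKHS framework. arXiv:2605.09775, 2026.

Y. Zheng. Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.

## A The proof of Lemma 1

*Proof.* Let $\boldsymbol z$ maximize $g$. For $0<t\le1$, the map $P_t\boldsymbol x=\boldsymbol z+t(\boldsymbol x-\boldsymbol z)$ sends the convex set $\mathcal X$ into itself and multiplies volume by $t^{\dim\mathcal X}\ge t^d$. Jensen's inequality and a change of variables therefore give, for any measurable $\phi$,

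$$
\int|\phi(P_t\boldsymbol x)|\,d\nu(\boldsymbol x)\le\Vert\phi\circ P_t\Vert_{2d}\le t^{-1/2}\Vert\phi\Vert_{2d}.\tag{10}
$$

Every coordinate of $\boldsymbol x-\boldsymbol z$ has absolute value at most $r$. By the fundamental theorem of calculus and the bound $g\le u+v$,

$$
g(\boldsymbol z)\le u+v(P_{q^2}\boldsymbol x)+r\sum_{j=1}^d\int_0^{q^2}|\partial_jg(P_t\boldsymbol x)|\,dt.
$$

Integrate over $\boldsymbol x$ with respect to $\nu$, apply (10), and use $\int_0^{q^2}t^{-1/2}\,dt=2q$. ∎

## B The proof of Theorem 1

*Proof.* Put $\ell=\Vert L_f\Vert$, $B=rdb\sqrt{\log(da/\delta)}$ and $q_n=\delta/(Bn^2)$. By (4) and (5),

$$
0\le\beta_n-1-2d\log(1/q_n)\le D:=\sqrt m-1+2d\log(1+rd\kappa/B).\tag{11}
$$

**Part 1. A single round.** Define

$$
v_n(\boldsymbol x)=\big(|h(\boldsymbol x)-\hat h_n(\boldsymbol x)|-\beta_ns_n(\boldsymbol x)\big)_+,\qquad u_n=\hat h_n(\boldsymbol x_n)+\beta_ns_n(\boldsymbol x_n).
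$$

By (3), $h\le u_n+v_n$ on $\mathcal X$. Also $h(\boldsymbol x_n)\ge u_n-2\beta_ns_n(\boldsymbol x_n)-v_n(\boldsymbol x_n)$. Lemma 1 with $q=\min\{q_n,1\}$ thus gives

$$
r_n\le2\beta_ns_n(\boldsymbol x_n)+\Delta_n,\qquad
\Delta_n:=v_n(\boldsymbol x_n)+q^{-1}\Vert v_n\Vert_{2d}+2rq\sum_{j=1}^d\Vert\partial_jh\Vert_{2d}.\tag{12}
$$

To bound $\mathbb E\Delta_n$, let $\boldsymbol x$ be either a fixed input or the query $\boldsymbol x_n$. Given $\mathcal D_{n-1}$, we can write $h(\boldsymbol x)-\hat h_n(\boldsymbol x)=s_n(\boldsymbol x)Z$, where $Z$ is a centered normal variable with variance at most $\ell^2$. In particular, $\mathbb Ee^{2|Z|}\le2e^{2\ell^2}$. The inequality $z_+\le de^{z/d}$, together with (5) and (11), yields

$$
\mathbb E\,v_n(\boldsymbol x)^{2d}\le(dS)^{2d}\,e^{-2}q_n^{4d}\,\mathbb Ee^{2|Z|}\le(Vq_n^2)^{2d},\qquad V:=dSe^{\ell^2/d}.\tag{13}
$$

For fixed $\boldsymbol x$, the derivative $\partial_jh(\boldsymbol x)$ is a limit of centered normal difference quotients. It is therefore centered normal, with variance at most $\ell^2\kappa^2$. Since $1\cdot3\cdots(2d-1)\le d^d$,

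$$
\mathbb E\,|\partial_jh(\boldsymbol x)|^{2d}\le G^{2d},\qquad G:=\sqrt d\,\ell\kappa.\tag{14}
$$

By Jensen's inequality and Fubini's theorem, $\mathbb Ev_n(\boldsymbol x_n)$ and $\mathbb E\Vert v_n\Vert_{2d}$ are at most $Vq_n^2$, and $\mathbb E\Vert\partial_jh\Vert_{2d}\le G$. Hence

$$
\mathbb E\Delta_n\le2(V+rdG)\max\{q_n,q_n^2\}\le\frac{M\delta}{n^2},\qquad M:=\frac{2(V+rdG)}{\min\{B,B^2\}}.
$$

**Part 2. Summation over the rounds.** By Markov's inequality, with probability at least $1-\delta$,

$$
\sum_{n\ge1}\Delta_n\le M\pi^2/6.\tag{15}
$$

We sum the bonuses as in Srinivas et al. (2010). By (2), the successive block Schur complements of $\mathbf I+\eta^{-1}\mathbf K_N$ are the matrices $\mathbf I+\tau^{-2}\hat{\mathbf K}_{n-1}(\boldsymbol x_n,\boldsymbol x_n)$. Thus

$$
2\gamma_N\ge\sum_{n\le N}\log\det\big(\mathbf I+\tau^{-2}\hat{\mathbf K}_{n-1}(\boldsymbol x_n,\boldsymbol x_n)\big)
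\ge\sum_{n\le N}\log\Big(1+\frac{s_n(\boldsymbol x_n)^2}{\tau^2}\Big)
\ge\frac8{C_0}\sum_{n\le N}s_n(\boldsymbol x_n)^2.\tag{16}
$$

Here $C_0=8S^2/\log(1+S^2/\tau^2)$, and the last step uses concavity of the logarithm and $s_n\le S$. The same factorization shows that $\gamma_N\ge\gamma_1>0$. By the Cauchy–Schwarz inequality, $2\sum_{n\le N}s_n(\boldsymbol x_n)\le\sqrt{C_0N\gamma_N}$.

If $\beta_N\ge1$, then (11) gives $\beta_n\le\beta_N+D\le(1+D)\beta_N$ for all $n\le N$. On the event (15), summing (12) therefore yields

$$
R_N\le(1+D)\sqrt{C_0N\gamma_N}\,\beta_N+M\pi^2/6.\tag{17}
$$

Since $\sqrt{N\gamma_N}\,\beta_N\ge\sqrt{\gamma_1}$, this implies (6) with

$$
C_1=\frac1{L^2}\left((1+D)\sqrt{C_0}+\frac{\pi^2(M-L)_+}{6\sqrt{\gamma_1}}\right)^2.
$$

Finally, if $a\ge e$ and $b\ge1/(rd)$, then $B\ge1$, so $\beta_N\ge1$ for every $N$. As $D$ and $M$ are nonincreasing in $B$, the value of $C_1$ at $B=1$ serves for all such $a$, $b$ and all $\delta$. ∎

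**Remark 2.** For large $b$ we have $M\le L$, and the constant reduces to $C_1=(1+D)^2C_0/L^2$. The factor $e^{\ell^2/d}$ in $M$ appears because the bonus in (3) does not scale with $L_f$. If the bonus is multiplied by $\ell$, applying the theorem to $L_f/\ell$ replaces this factor by $e^{1/d}$.

**Remark 3.** We use $\beta_n$ in round $n$, as the proof of Huang et al. does. Their description of the algorithm uses it in round $n+1$, which leaves the first query unspecified. Under that convention, Part 1 applies to rounds $2,3,\ldots$ with the index shifted. It also applies to round 1 with weight $\beta_1$ and with $s_1$ replaced by the constant $S$, because every point maximizes the constant function $\hat h_1+\beta_1S$. Since $2S\le\sqrt{C_0\gamma_1}$, the right side of (17) at most doubles, and (6) follows with a larger $C_1$.

## C The proof of Proposition 1

*Proof.* Take $\mathcal X=[0,1]$, $\boldsymbol\mu=0$, $\sigma=\tau=1$, $H_f$ the identity, and

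$$
\mathbf f(x)=\big(\xi_1(1-x),\ \xi_2x\big),
$$

where $\xi_1,\xi_2$ are independent standard normal variables. The kernel has the form (1), with $(t_1,t_2)=(2,1)$, the two unit vectors as $\mathrm{vec}(\mathbf A_1)$ and $\mathrm{vec}(\mathbf A_2)$, and

$$
k_{11}=k_{12}=\tfrac12(1-x)(1-x'),\qquad k_{21}=xx'.
$$

The first pair is chosen before any data are seen, so we may condition on it. Exchanging the arms and replacing $x$ by $1-x$ preserves the model, so we may assume that the first arm played is arm 1.

By the strong law of large numbers, $W=\sup_{n\ge2}|\varepsilon_2+\cdots+\varepsilon_n|/(n-1)$ is almost surely finite. The variables $W,\varepsilon_1,\xi_1,\xi_2$ are independent, so the event

$$
E=\{\varepsilon_1\ge0,\quad\xi_1>W,\quad\xi_2>\xi_1+1\}
$$

has a probability $p_0>0$ that depends neither on the weights nor on the first pair.

We claim that on $E$ every round $n\ge2$ plays arm 1 at $x=0$. Suppose this holds for rounds $2,\ldots,n-1$. Then the incumbent is arm 1. The posterior of $\xi_1$ has some standard deviation $w>0$ and mean

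$$
\hat\xi=w^2\big((1-x_1)y_1+y_2+\cdots+y_{n-1}\big).
$$

This mean is nonnegative on $E$, because $y_1=\xi_1(1-x_1)+\varepsilon_1$ and $y_i=\xi_1+\varepsilon_i$ for $2\le i<n$. The first step of (7) maximizes $(1-x)(\hat\xi+\tilde\beta_nw)$, so it returns $x_n=0$. In the second step, arm 1 scores $\hat\xi+\tilde\rho_nw>0$ and arm 2 scores $0$. This proves the claim.

Arm 2 at $x=1$ has value $\xi_2>\xi_1+1$, so $R_N\ge N-1$ on $E$.

For every choice of inputs and arms, $\mathbf E_N\mathbf K_N\mathbf E_N^\top$ has rank at most 2 and trace at most $N$. Thus $\gamma_N,\tilde\gamma_N\le\log(1+N)$, and the right side of (8) is $\mathcal O(\sqrt N\log^{3/2}N)$. If $\delta<p_0$ is small enough that the weights are positive, then (8) fails with probability at least $p_0>\delta$ for all large $N$. ∎

## D The proof of Theorem 2

*Proof.* Use the constants of Appendix B with $\ell=\Vert H_f\Vert$. Let $u_n$ be the maximum in (9), and set

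$$
v_n(\boldsymbol x)=\max_{\boldsymbol\lambda\in\Lambda}\big(|h-\hat h_n|-\tilde\beta_ns_n\big)_+(\boldsymbol x,\boldsymbol\lambda).
$$

Then $h(\cdot,\boldsymbol\lambda^\star)\le u_n+v_n$ on $\mathcal X$, and

$$
h(\boldsymbol x_n,\boldsymbol\lambda_n)\ge u_n-2\tilde\beta_ns_n(\boldsymbol x_n,\boldsymbol\lambda_n)-v_n(\boldsymbol x_n).
$$

Lemma 1, applied to $h(\cdot,\boldsymbol\lambda^\star)$, gives (12) with $\tilde\beta_ns_n(\boldsymbol x_n,\boldsymbol\lambda_n)$ in place of $\beta_ns_n(\boldsymbol x_n)$ and $\max_{\boldsymbol\lambda}|\partial_jh(\cdot,\boldsymbol\lambda)|$ in place of $\partial_jh$.

A maximum of nonnegative terms is at most their sum, so (13) and (14) hold with their right sides multiplied by $|\Lambda|$. Hence (15) holds with $|\Lambda|^{1/(2d)}M$ in place of $M$. Factorizing $\mathbf I+\eta^{-1}\mathbf E_N\mathbf K_N\mathbf E_N^\top$ as in (16) gives

$$
2\sum_{n\le N}s_n(\boldsymbol x_n,\boldsymbol\lambda_n)\le\sqrt{C_0N\Gamma_N}\le\sqrt{C_0N\gamma_N}.
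$$

Define $b_0$ by $rdb_0=\max\{1,\ 2|\Lambda|^{1/(2d)}(V+rdG)/H\}$. For $a\ge e$ and $b\ge b_0$, we have $B\ge1$, $\tilde\beta_N\ge1$ and $|\Lambda|^{1/(2d)}M\le H$. Summing as in (17) proves the theorem with $C_3=(1+D)^2C_0/H^2$, where $D$ is evaluated at $B=1$. ∎
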